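# The Price of Pointwise Concentration: Optimal Tradeoffs between Data and Test Decisions in Targeted Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The targeted ambiguity sets of Fang, Cheng, Hanasusanto, and Wang need only an estimate of the expected loss that concentrates at each fixed decision. They are made finite by evaluating that estimate at $M$ test decisions. We determine what any method can achieve from this information. For convex problems with $d$ decision variables and pointwise sub-Gaussian errors of scale $\sigma/\sqrt N$, the minimax excess risk is
$$\Theta\Big(\frac{\sigma d}{\sqrt{N\min\{d,\log M\}}}\Big)$$
for every budget $M$ above a fixed polynomial, under a mild condition on the range of the objective. The upper bound comes from an adaptive sampling scheme whose ambiguity set covers the true distribution at radius $O(\sigma\sqrt{\log M/N})$. It lowers the polynomial-time sample requirement from $d^3$ to $d^2$. The lower bound shows that small errors can steer every method toward decisions at which much larger errors are permitted. Up to logarithmic factors, it holds already for the hinge loss with $O(\log d)$ scenarios. For every sub-Weibull tail, we also find the optimal power of $d$ with polynomially many tests and with unlimited tests. The two powers coincide exactly when the tail is exponential or heavier.

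**Key words:** distributionally robust optimization, adaptive sampling, pointwise concentration, approximately convex optimization, oracle complexity

## 1. Introduction

Data-driven optimization seeks a solution of
$$\min_{x\in\mathcal X}F(x),\qquad F(x):=\mathbb E_{\mathbb P^\star}[\ell(x,\tilde\xi)],\tag{1}$$
where $\mathcal X\subseteq\mathbb R^d$ and $\mathbb P^\star$ is known only through $N$ observations. Fang et al. (2026) proposed a distributionally robust optimization (DRO) model that separates estimation from optimization. The statistician supplies a *reference* $\hat F$ and a concentration inequality for $\hat F(x)-F(x)$ at each fixed $x$. The optimizer chooses test decisions $z_1,\dots,z_M$ and solves
$$\min_{x\in\mathcal X}\sup_{\mathbb Q\in\mathcal P}\mathbb E_{\mathbb Q}[\ell(x,\tilde\xi)],\qquad \mathcal P:=\big\{\mathbb Q\in\mathcal P_0:\ \mathbb E_{\mathbb Q}[\ell(z_i,\tilde\xi)]\le\hat F(z_i)+\Delta\ \ \forall i\in[M]\big\}.\tag{2}$$
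Here $\mathcal P_0\ni\mathbb P^\star$ encodes prior knowledge, such as a moment bound. The data may be dependent, incomplete, or corrupted. The reference need not be convex, and a median of means typically is not.

The statistical guarantee for this model concerns the ideal case in which every decision is tested. For sub-Gaussian errors, a covering argument then gives excess risk $\tilde O(\sigma\sqrt{d/N})$. For $M$ independently sampled tests, Fang et al. (2026, Theorem 4) bound the additional error by $\tilde O(M^{-1/2})$ times a dominance constant whose size is not controlled. They leave adaptive sampling as an open direction.

Adaptive sampling creates a statistical difficulty. Once the tests depend on the reference, pointwise concentration no longer applies to them. Passing to a uniform bound costs a factor $\sqrt d$. Minimizing a function that is only uniformly close to a convex one costs a further factor $d$ in polynomial time (Belloni et al. 2015). The resulting bound, $\tilde O(\sigma d^{3/2}/\sqrt N)$, is the best polynomial-time guarantee we know of in this generality. We determine the optimal guarantee for every budget from polynomial to unlimited.

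**Informal Theorem.** *If pointwise sub-Gaussian concentration is all that is known about the reference, then excess risk $\epsilon$ is attainable if and only if*
$$N\cdot\min\{d,\log M\}\ \gtrsim\ \sigma^2d^2/\epsilon^2 .$$

Our results fall into three parts.

- **An optimal adaptive sampling scheme.** An annealed random walk produces tests whose distributions are dominated by measures that do not depend on the data. Pointwise concentration therefore holds at all of them simultaneously. Model (2) inherits a valid certificate and the optimal excess risk. No continuity of the reference is needed.

- **A matching lower bound.** No method improves on this scheme by more than an absolute constant. In particular, the rate $\sigma\sqrt{d/N}$ requires $e^{\Omega(d)}$ tests. Up to logarithmic factors, the same obstruction occurs for Lipschitz losses with two affine pieces.

- **A transition at exponential tails.** Suppose the error at confidence $1-e^{-y}$ is at most $\sigma y^\alpha/\sqrt N$. The table lists the factor that multiplies $\sigma/\sqrt N$ in the excess risk, up to logarithms. The covering argument is optimal for $\alpha\le1$. For $\alpha>1$, a polynomial-time method beats it.

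| Number of tests | Covering argument and known algorithms | Minimax value |
|---|---|---|
| unlimited | $d^{\alpha}$ | $d^{\min\{\alpha,1\}}$ |
| polynomial | $d^{1+\alpha}$ | $d$ |

### 1.1. Related Literature

**Approximately convex optimization.** The closest work assumes a uniform bound $\sup_x|\hat F(x)-F(x)|\le\Delta$. Belloni et al. (2015) attain error $O(d\Delta)$ in polynomial time, building on Applegate and Kannan (1991) and Kalai and Vempala (2006). Singer and Vondrák (2015) prove lower bounds, and Risteski and Li (2016) determine the tolerable $\Delta$ for polynomial budgets up to logarithms. Uniform closeness is also the hypothesis under which Zhang et al. (2017) and Jin et al. (2018) optimize a population risk through an empirical one. Loginov et al. (2026) study admissible noise for highly smooth objectives. We assume no uniform bound, and Theorem 4 shows that the two noise models differ by a polynomial factor in $d$.

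**Adaptive use of data.** Our algorithm is a classical annealed grid walk. Its analysis uses the principle that a bounded density ratio transfers guarantees from fixed choices to data-dependent ones. This principle underlies PAC-Bayesian bounds (Catoni 2007) and max-information (Dwork et al. 2015). We apply it to the whole trajectory of the walk. Lower bounds in adaptive data analysis, such as that of Hardt and Ullman (2014), use an adversarial analyst. In ours the analyst is cooperative and is misled by the errors. The constructions borrow chains of hidden directions from Nemirovski (1994), and a wall with a hidden opening from Risteski and Li (2016) and Bubeck et al. (2019). To our knowledge, the steering mechanism is new.

**Robust stochastic programming.** Bartl and Mendelson (2022) obtain optimal heavy-tailed rates through tournaments and identify their computational cost as a central question. Gao et al. (2025) give efficient methods under covariance bounds on sample gradients. Both use more than scalar concentration of a reference.

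### 1.2. Paper Structure and Notation

**Paper structure.** Section 2 states the exact tradeoff. Section 3 presents the sampling scheme, and Section 4 presents the lower bounds. Section 5 gives applications. Proofs are in the appendices.

**Notation.** We write $[n]=\{1,\dots,n\}$, $[s]_+=\max\{s,0\}$, and $\operatorname{clip}_t(s)=\max\{-t,\min\{s,t\}\}$. The Euclidean norm and unit ball are $\|\cdot\|$ and $\mathbb B$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. The symbol $\asymp$ denotes equality up to such constants, and $\tilde O$ and $\tilde\Theta$ also hide logarithmic factors. We set $F^\star=\inf_{\mathcal X}F$.

## 2. The Tradeoff between Data and Test Decisions

Fix a positive nondecreasing *profile* $\varepsilon$ on $[1,\infty)$ and put $\varepsilon_N=\varepsilon/\sqrt N$. We work under two assumptions.

**(A)** *Convex objective.* The set $\mathcal X\subseteq\mathbb R^d$ is a known convex body, $F$ is convex, and $|F|\le B$ on $\mathcal X$.

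**(B)** *Pointwise concentration.* The reference is a jointly measurable random function such that
$$\Pr\big(|\hat F(x)-F(x)|>\varepsilon_N(y)\big)\le e^{-y}\qquad\text{for every fixed }x\in\mathcal X\text{ and }y\ge1 .$$

Assumption (B) is the concentration hypothesis of Fang et al. (2026, Theorem 1), restricted to failure probabilities at most $1/e$. The reference is drawn once. Its errors may be biased and arbitrarily dependent across decisions.

An *$M$-test method* evaluates $\hat F$ at up to $M$ points of $\mathcal X$ and returns a decision $\hat x\in\mathcal X$. It may be adaptive and randomized, and its computation is unrestricted. When $M=\infty$, it sees all of $\hat F$. Model (2), with fixed $\mathcal P_0$ and any rule for choosing tests from earlier reference values, is such a method.

Let $\mathfrak R(M)$ be the infimum of all $r$ with the following property. For every $\mathcal X$, some $M$-test method achieves $F(\hat x)-F^\star\le r$ with probability at least $2/3$ whenever (A) and (B) hold.

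**Theorem 1.** *There is an absolute constant $C_0$ for which the following holds. Suppose that $\varepsilon(y)/\sqrt y$ is nonincreasing, that $d^2\le B/\varepsilon_N(1)\le e^d$, and that $(20dB/\varepsilon_N(1))^{C_0}\le M\le\infty$. Then*
$$\mathfrak R(M)\asymp\frac dk\cdot\frac{\varepsilon(k)}{\sqrt N},\qquad k:=\min\{d,\log M\}.$$

The four main applications in Fang et al. (2026) have profiles of order $\sqrt y$ on their stated confidence ranges. For $\varepsilon(y)=\sigma\sqrt y$, Theorem 1 gives the formula in the abstract. For a constant profile $\varepsilon_N\equiv\Delta$, it gives $\Theta(d\Delta/\min\{d,\log M\})$. This is the exact tradeoff for approximately convex optimization.

**Remark 1 (Scope).** The lower bound concerns what can be deduced from (B) alone. If the reference is also known to be convex, as a sample average of convex losses is, it can be minimized directly. Theorem 1 shows that some such additional structure is needed to combine the rate $\sqrt{d/N}$ with polynomially many tests.

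## 3. An Adaptive Sampling Approach

By John's theorem, an affine change of variables gives $\mathbb B\subseteq\mathcal X\subseteq d\mathbb B$. This does not affect (A), (B), or the number of tests. Running times refer to this position and assume that the gauge $g$ of $\mathcal X$ can be evaluated.

The scheme takes an accuracy $\Delta\in(0,B]$ and a parameter $k\ge\log(20dB/\Delta)$. Put
$$\eta=\frac{\Delta}{8B},\qquad L=\frac{2B}\eta,\qquad\beta=\frac k\Delta,\qquad\Lambda(x)=B+L\big(g(x)-1+\eta\big).$$
Extend the reference to $\mathbb R^d$ by
$$\hat G(x)=\begin{cases}\max\{\hat F(x),\Lambda(x)\}&\text{if }g(x)<1-\eta,\\ \Lambda(x)&\text{otherwise.}\end{cases}\tag{3}$$
Divide $Q=[-d,d]^d$ into $n^d$ equal cubes, where $n=\lceil2d^{3/2}L\beta\rceil$, and let $V$ be the set of their centers. The integers $I$ and $T$ below are specified in Appendix A.

1. Test the origin. Start a walk at a uniformly random point of $V$.
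2. For $i=1,\dots,I$, take $T$ Metropolis steps at inverse temperature $\beta_i=i\beta/I$. A step from $v$ stays put with probability $1/2$. Otherwise it proposes one of the $2d$ axis neighbors $v'$ uniformly. If $v'\in V$, it accepts with probability $\min\{1,e^{-\beta_i(\hat G(v')-\hat G(v))}\}$.
3. Let $z_1,\dots,z_M$ be the points at which $\hat F$ was evaluated.

### 3.1. Performance Guarantees

**Theorem 2.** *There is an absolute constant $C_0\ge1$ for which the following holds. Assume (A), and suppose that*
$$\Pr\big(|\hat F(x)-F(x)|>\Delta\big)\le e^{-C_0k}\qquad\text{for every fixed }x\in\mathcal X.$$
*The scheme uses at most $e^{C_0k}$ tests and arithmetic operations. With probability at least $1-2e^{-k}$,*
$$\max_{i\in[M]}|\hat F(z_i)-F(z_i)|\le\Delta\qquad\text{and}\qquad\min_{i\in[M]}F(z_i)\le F^\star+\Big(\frac{2d}k+9\Big)\Delta .$$
*In particular, the test with the smallest reference value has excess risk at most $(2d/k+11)\Delta$.*

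For the smallest admissible $k$, the cost is polynomial in $d$ and $B/\Delta$. Concentration is then needed only at an inverse-polynomial failure probability. A covering argument needs a failure probability exponentially small in $d$.

**Corollary 1.** *Solve (2) with these tests, and let $\hat x$ and $\hat J$ be a minimizer and the optimal value. On the event in Theorem 2, $\mathbb P^\star\in\mathcal P$ and*
$$F(\hat x)\le\hat J\le F^\star+(2d/k+11)\Delta .$$

For a budget $M=e^{C_0k}$, Assumption (B) allows $\Delta=\varepsilon_N(\log M)$. For sub-Gaussian errors, this is the order of the radius that a union bound gives for $M$ tests chosen before seeing the data.

## 4. Lower Bounds

### 4.1. Steering by Small Errors

**Theorem 3.** *Let $\varepsilon$ be any profile, let $3\le M\le\infty$, and put*
$$k=\min\{d,\log M\},\qquad\Gamma=\frac d{\sqrt k}\inf_{1\le y\le k}\frac{\varepsilon_N(y)}{\sqrt y}.$$
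*Suppose that $B\ge\Gamma\sqrt{d/k}$. For every $M$-test method on $\mathcal X=\mathbb B$, there is a pair $(F,\hat F)$ satisfying (A) and (B) for which $F(\hat x)-F^\star\ge c\Gamma$ with probability at least $0.4$. The reference is continuous and always satisfies $\sup_x|\hat F(x)-F(x)|\le\varepsilon_N(k)$.*

To see the idea, normalize the optimality gap to one. A descent direction can be hidden from $e^k$ tests by an error of size $k/d$. A sub-Gaussian reference of scale $\sqrt k/d$ cannot simply make this error, because at a fixed decision it may do so only with probability $e^{-\Omega(k)}$.

We therefore add a second direction $u$ that the method must follow first. The reference reveals it as $u+w$, where $w$ is a small Gaussian error. Following $u+w$ brings the method to decisions that correlate with $w$. At these decisions the Gaussian error is about $\sqrt k$ standard deviations, which is enough to hide the descent direction. Thus an event that is exponentially rare at every fixed decision occurs at every relevant test.

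### 4.2. Extensions to Hinge Losses and Heavier Tails

Repeating this step amplifies the permitted error geometrically. Call $F$ a *hinge objective* if $\mathcal X=\mathbb B$, the loss is $[\xi^\top x+\xi_0]_+$, and $\mathbb P^\star$ is uniform on at most $\lceil\log_2d\rceil$ scenarios with $\|\xi\|,|\xi_0|\le B/2$.

**Theorem 4.** *Let $d$ exceed an absolute constant. In each case below, for every method there are a hinge objective and a continuous reference satisfying (B) such that, with probability at least $0.4$,*
$$F(\hat x)-F^\star\ge\frac{c}{\log^3d}\min\{B,\Psi\}.$$

*(i) The profile is arbitrary, $M=\infty$, and $\Psi=\inf_{1\le y\le d}\frac dy\,\varepsilon_N(y)$.*

*(ii) The profile is $\varepsilon(y)=\sigma\sqrt y$, the budget satisfies $3\le M\le\exp(cd/\log^3d)$, and $\Psi=\sigma d/\sqrt{N\log M}$.*

**Remark 2 (Pointwise versus uniform errors).** Take $B=1$ and error scale $1/d$. If the errors are uniformly bounded at this scale, polynomially many tests give accuracy $\tilde O(d^{-1/4})$ for Lipschitz objectives (Risteski and Li 2016). If they are pointwise sub-Gaussian at this scale, unlimited tests give $O(d^{-1/2})$ by Theorem 2. Under the same pointwise assumption, part (ii) shows that polynomially many tests cannot do better than $1/\operatorname{polylog}(d)$.

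## 5. Applications

In this section, assume $d^2\le B\sqrt N/\sigma\le d^q$ for a fixed $q$. A *polynomial budget* means $M=d^{q'}$ for any sufficiently large fixed $q'$. Hidden constants may depend on the fixed exponents.

**Sub-Weibull references.** Fang et al. (2026) allow profiles of polynomial growth. For power profiles we obtain the table in the introduction.

**Corollary 2.** *Let $\varepsilon(y)=\sigma y^\alpha$ for a fixed $\alpha\ge0$. Then $\mathfrak R(\infty)=\tilde\Theta(\sigma d^{\min\{\alpha,1\}}/\sqrt N)$. For a polynomial budget, $\mathfrak R(M)=\tilde\Theta(\sigma d/\sqrt N)$.*

**Heavy-tailed data with nonconvex sample losses.** The gap persists when the data are independent and individually accessible. Let $f_1,\dots,f_N$ be i.i.d. random functions, not necessarily convex. Suppose their mean $F$ satisfies (A) and $\operatorname{Var}f_1(x)\le\sigma^2$ for every $x$. This includes Pareto losses of finite variance. A test at $x$ now reveals all of $f_1(x),\dots,f_N(x)$.

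**Corollary 3.** *Suppose $N$ is at least a sufficiently large multiple of $d$. In this model, the minimax excess risk is $\tilde\Theta(\sigma d/\sqrt N)$ with a polynomial budget and $O(\sigma\sqrt{d/N})$ with unlimited tests.*

## 6. Concluding Remarks

Pointwise sub-Gaussian concentration suffices for polynomial-time optimization and certification at the rate $N^{-1/2}$. Its cost is a sample size of order $d^2/\log M$, which falls to order $d$ only with exponentially many tests.

Three questions remain. For $1/2<\alpha<1$, our bounds match up to logarithms for polynomial and unlimited budgets, but not in between. For references whose own errors have only polynomial tails, we have no upper bound matching Theorem 4(i). Finally, we have not optimized the polynomial in Theorem 2, and a practical implementation would need a faster walk.

## References

Applegate D, Kannan R (1991) Sampling and integration of near log-concave functions. *STOC*.

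Ball K (1997) An elementary introduction to modern convex geometry. *Flavors of Geometry*.

Bartl D, Mendelson S (2022) On Monte-Carlo methods in convex stochastic optimization. *Ann. Appl. Probab.* 32.

Belloni A, Liang T, Narayanan H, Rakhlin A (2015) Escaping the local minima via simulated annealing: Optimization of approximately convex functions. *COLT*.

Bubeck S, Jiang Q, Lee YT, Li Y, Sidford A (2019) Complexity of highly parallel non-smooth convex optimization. *NeurIPS*.

Catoni O (2007) *PAC-Bayesian Supervised Classification*. IMS Lecture Notes 56.

Davidson KR, Szarek SJ (2001) Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, Vol. 1.

Dwork C, Feldman V, Hardt M, Pitassi T, Reingold O, Roth A (2015) Generalization in adaptive data analysis and holdout reuse. *NIPS*.

Fang L, Cheng J, Hanasusanto GA, Wang Y (2026) Distributionally robust optimization via targeted integral probability metrics for general data processes. arXiv:2607.05731.

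Gao C, Lowy A, Zhou X, Wright SJ (2025) Optimal rates for robust stochastic convex optimization. *FORC*. arXiv:2412.11003.

Hardt M, Ullman J (2014) Preventing false discovery in interactive data analysis is hard. *FOCS*.

Jin C, Liu LT, Ge R, Jordan MI (2018) On the local minima of the empirical risk. *NeurIPS*.

Kalai AT, Vempala S (2006) Simulated annealing for convex optimization. *Math. Oper. Res.* 31.

Loginov T, Dvinskikh D, Tupitsa N, Osmanov O, Dorn Y, Gasnikov A (2026) Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions. arXiv:2610.05517.

Lovász L, Simonovits M (1993) Random walks in a convex body and an improved volume algorithm. *Random Structures Algorithms* 4.

Lugosi G, Mendelson S (2019) Mean estimation and regression under heavy-tailed distributions: A survey. *Found. Comput. Math.* 19.

Nemirovski A (1994) On parallel complexity of nonsmooth convex optimization. *J. Complexity* 10.

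Risteski A, Li Y (2016) Algorithms and matching lower bounds for approximately-convex optimization. *NIPS*.

Sinclair A, Jerrum M (1989) Approximate counting, uniform generation and rapidly mixing Markov chains. *Inform. Comput.* 82.

Singer Y, Vondrák J (2015) Information-theoretic lower bounds for convex optimization with erroneous oracles. *NIPS*.

Zhang Y, Liang P, Charikar M (2017) A hitting time analysis of stochastic gradient Langevin dynamics. *COLT*.

## Appendix A. Proofs of Section 3

We use two standard facts.

*Isoperimetry* (Lovász and Simonovits 1993). Let $f$ be continuous and log-concave on a convex body $Q$ of diameter $D$. If $S\subseteq Q$ is a finite union of boxes, then
$$\int_{\partial S\cap\operatorname{int}Q}f\ \ge\ \frac2D\min\Big\{\int_Sf,\int_{Q\setminus S}f\Big\}.\tag{4}$$

*Mixing* (Sinclair and Jerrum 1989). A finite lazy reversible chain with kernel $P$, stationary law $\pi$, and conductance at least $\Phi$ satisfies
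$$\Big|\frac{P^T(v,v')}{\pi(v')}-1\Big|\le\frac{e^{-T\Phi^2/2}}{\min\pi}.\tag{5}$$

**Proof of Theorem 2.** Set
$$H=2d^{3/2}L+2\Delta,\quad I=\lceil\beta H\rceil,\quad\Phi=\frac{e^{-2k-2}}{2nd^{3/2}},\quad T=\big\lceil2\Phi^{-2}(d\log n+\beta H)\big\rceil.$$
We have $L\beta=16k(B/\Delta)^2$, and each of $20$, $d$, $k$, and $B/\Delta$ is at most $e^k$. Hence $IT+2$ and the total work are at most $e^{C_1k}$ for an absolute constant $C_1$.

*Step 1: The noiseless extension.* Define $G$ by (3) with $F$ in place of $\hat F$. Since $\Lambda\ge B$ where $g\ge1-\eta$, we have $G=\max\{F,\Lambda\}$ on $\{g<1\}$ and $G=\Lambda$ on $\{g>1-\eta\}$. These open sets cover $\mathbb R^d$, so $G$ is convex.

If $g(x)\le1-\eta$, then $x+\eta\mathbb B\subseteq\mathcal X$, so the subgradients of $F$ at $x$ have norm at most $L$. The gauge is 1-Lipschitz. Thus $G$ is $L$-Lipschitz.

For $x\in\mathcal X$, we have $\Lambda((1-2\eta)x)\le-B$. Therefore $G((1-2\eta)x)=F((1-2\eta)x)\le F(x)+4\eta B$, and
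$$G^\star:=\min_QG\le F^\star+\Delta/2.\tag{6}$$

*Step 2: A clipped run.* Put $\tilde F=F+\operatorname{clip}_\Delta(\hat F-F)$ and define $\tilde G$ from it by (3). Then $|\tilde G-G|\le\Delta$. Condition on $\hat F$ and consider the scheme run on $\tilde F$. Let $\tilde\pi_i\propto e^{-\beta_i\tilde G}$ and $\pi_i\propto e^{-\beta_iG}$ be probability measures on $V$, with $\beta_0=0$. We have $\tilde\pi_i\le e^{2k}\pi_i$, and $\pi_i$ does not depend on $\hat F$.

The cells have side $h=2d/n$, and $\beta Lh\sqrt d\le1$. On the closed cell with center $v$, the function $e^{-\beta_iG}$ is therefore within a factor $e^{k+1}$ of $\omega(v):=e^{-\beta_i\tilde G(v)}$. Apply (4), with $D=2d^{3/2}$, to the union of the cells of a set $S\subseteq V$:
$$\sum_{v\in S,\ v'\in V\setminus S,\ v\sim v'}\min\{\omega(v),\omega(v')\}\ \ge\ e^{-2k-2}\frac{h}{d^{3/2}}\min\{\omega(S),\omega(V\setminus S)\}.$$
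Each neighbor is proposed with probability $1/(4d)$, so the conductance in stage $i$ is at least $\Phi$. The oscillation of $\tilde G$ on $Q$ is at most $H$, so $\min\tilde\pi_i\ge n^{-d}e^{-\beta H}$. By (5), the law at the end of stage $i$ is at most $2\tilde\pi_i$ pointwise.

*Step 3: Domination of every test.* Since $(\beta_i-\beta_{i-1})H\le1$, we have $\tilde\pi_{i-1}\le e\tilde\pi_i$. The law at the start of stage $i$ is thus at most $2e\tilde\pi_i$. By stationarity, this bound persists throughout the stage. Neighboring points have $\pi_i$-masses within a factor $e$. Hence each step of stage $i$ proposes a given $v'\in V$ with conditional probability at most $e^{2k+2}\pi_i(v')$.

Let $\mathcal B=\{x\in\mathcal X:|\hat F(x)-F(x)|>\Delta\}$. Because $\pi_i$ is deterministic, $\mathbb E[\pi_i(\mathcal B)]\le e^{-C_0k}$. Sum over the steps, the starting point, and the origin. The clipped run tests a point of $\mathcal B$ with probability at most
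$$e^{C_1k}\,e^{2k+2}\,e^{-C_0k}\le e^{-k},\qquad\text{where }C_0:=C_1+4 .$$
Give the actual and clipped runs the same internal randomness. They agree until a point of $\mathcal B$ is tested. With probability at least $1-e^{-k}$, they therefore coincide and all tests have error at most $\Delta$.

*Step 4: The final state.* Let $x^\circ$ minimize $G$ on $Q$. The substitution $x\mapsto(x+x^\circ)/2$ and convexity give
$$\int_Qe^{-\beta(G-G^\star)}\ge2^{-d}\int_Qe^{-\beta(G-G^\star)/2}.$$
Comparing sums with integrals yields $\mathbb E_{\pi_I}[e^{\beta(G-G^\star)/2}]\le e^22^d$. The final state $Y$ of the clipped run has law at most $2e^{2k}\pi_I$. By Markov's inequality and $e^k\ge20$,
$$\Pr\big(G(Y)>G^\star+(2d/k+8)\Delta\big)\le2e^{2k+2}\,2^d\,e^{-d-4k}\le e^{-k}.$$
If $g(Y)<1-\eta$, then $Y$ was tested and $F(Y)\le G(Y)$. Otherwise $F(0)\le B\le G(Y)$. In both cases some test has true value at most $G(Y)$. Combining this with (6) and Step 3 proves the theorem. ∎

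**Proof of Corollary 1.** The first conclusion of Theorem 2 gives $\mathbb P^\star\in\mathcal P$, and hence $F(\hat x)\le\hat J$. Each $z_i$ is feasible in (2), so $\hat J\le\min_i\hat F(z_i)+\Delta\le\min_iF(z_i)+2\Delta$. ∎

## Appendix B. Proofs of Section 4

A standard Gaussian variable exceeds $t$ in absolute value with probability at most $e^{-t^2/2}$. If $\theta$ is uniform on the unit sphere of $\mathbb R^n$ and $x$ is fixed, then $\Pr(|\langle\theta,x\rangle|>s\|x\|)\le2e^{-ns^2/2}$ (Ball 1997).

### B.1. Steering by Small Errors

**Proof of Theorem 3.** It suffices to find, for each method, a pair $(F,\hat F)$ on which the excess risk is at least $1/80$ with probability at least $0.4$, and which satisfies
$$|F|\le C\sqrt{d/k},\qquad|\hat F-F|\le Ck/d,\qquad\Pr\big(|\hat F(x)-F(x)|>C\sqrt{ky}/d\big)\le e^{-y}\tag{7}$$
for all $x$ and $y\ge1$. Indeed, multiply both functions by $\Gamma/C$. The first bound gives (A). The third gives (B) for $y\le k$. The second gives the uniform bound $\varepsilon_N(k)$, and hence (B) for $y\ge k$.

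*Case 1: $k\le c_1d$ for a small absolute constant $c_1$.* Here $k=\log M$ and $d$ is large. Put
$$n=\lfloor d/2\rfloor,\qquad s=\sqrt{2\log(100(M+1))/n},\qquad r=64s .$$
Then $s\asymp\sqrt{k/d}$, and $r\le1$ if $c_1$ is small. Let $x_1,x_2\in\mathbb R^n$ be the first two blocks of coordinates of $x$. Draw independently $u\sim\mathcal N(0,I_n/n)$, $w\sim\mathcal N(0,r^2I_n/n)$, and a uniform unit vector $\theta\in\mathbb R^n$. Define
$$W(x_2)=\frac1s\max\{\langle\zeta,x_2\rangle:\ \|\zeta\|\le1,\ |\langle\zeta,\theta\rangle|\le s\}-1,$$
$$F(x)=\max\big\{1-8\langle u,x_1\rangle,\ -\langle\theta,x_2\rangle,\ W(x_2)\big\}.$$
The function $F$ is convex. If $1/2\le\|u\|\le2$, then $|F|\le C/s$, and the point $(u/(2\|u\|),\theta/2)$ shows that $F^\star\le-1/2$.

With $t=\operatorname{clip}_{4r^2}\langle w,x_1\rangle$, define
$$\hat F(x)=\max\big\{1-8\langle u,x_1\rangle-8t,\ \ -\langle\theta,x_2\rangle+\operatorname{clip}_{|t|}\langle\theta,x_2\rangle,\ \ W(x_2)\big\}.\tag{8}$$
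Then $|\hat F(x)-F(x)|\le8\min\{|\langle w,x_1\rangle|,4r^2\}$. For fixed $(u,\theta)$, this gives both error bounds in (7).

Put $v=u+w$ and $\kappa=r^2/(1+r^2)$. We can write $w=\kappa v+e$, where $e\sim\mathcal N(0,\kappa I_n/n)$ is independent of $(v,\theta)$. Call $x\in\mathbb B$ *typical* if
$$|\langle e,x_1\rangle|\le rs\qquad\text{and}\qquad|\langle\theta,x_2\rangle|\le s\|x_2\|.$$
We claim that, if $\|v\|\le3$, every typical $x$ satisfies
$$\hat F(x)=F^\circ(x):=\max\big\{1-8\langle v,x_1\rangle,\ 0,\ \|x_2\|/s-1\big\}\qquad\text{and}\qquad F(x)\ge-2s^2.\tag{9}$$

First, $|\langle w,x_1\rangle|\le3r^2+rs\le4r^2$. Hence $t=\langle w,x_1\rangle$, and the first terms of (8) and (9) agree. The last terms agree because $\zeta=x_2/\|x_2\|$ is feasible when $x_2\neq0$. The middle term of (8) has absolute value at most $|\langle\theta,x_2\rangle|$. It can be replaced by zero in each of three cases.

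- If $\|x_2\|>2s$, then $W(x_2)>1$, which dominates the middle term.
- If $\|x_2\|\le2s$ and $\langle v,x_1\rangle<1/16$, then the first term exceeds $1/2$, while the middle term is at most $2s^2<1/2$.
- If $\|x_2\|\le2s$ and $\langle v,x_1\rangle\ge1/16$, then $t\ge r^2/32-rs=64s^2\ge|\langle\theta,x_2\rangle|$. The middle term equals zero.

Finally, $F(x)\ge W(x_2)>1$ in the first case, and $F(x)\ge-\langle\theta,x_2\rangle\ge-2s^2$ in the other two. This proves (9).

Run the method on $F^\circ$, which depends only on $v$. Its tests and output are independent of $(e,\theta)$. They are all typical with probability at least $1-3(M+1)e^{-ns^2/2}=0.97$. Since $n$ is large, we also have $1/2\le\|u\|\le2$ and $\|v\|\le3$ with probability at least $0.95$.

On the intersection of these events, (9) shows by induction that the run on $\hat F$ is identical. Its excess risk is at least $1/2-2s^2\ge1/4$. By averaging, some fixed $(u,\theta)$ with $1/2\le\|u\|\le2$ has failure probability at least $0.9$.

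*Case 2: $k>c_1d$.* Let $A=800$. Draw $u\sim\mathcal N(0,I_d/d)$ and $w\sim\mathcal N(0,A^2I_d/d)$ independently, and put $v=u+w$. Take $F(x)=\langle u,x\rangle$. Take $\hat F(x)=\langle v,x\rangle$ if $\|w\|\le10A$, and $\hat F=F$ otherwise. Since $k\asymp d$, (7) holds whenever $\|u\|\le10$.

Write $u=\bar u+e$, where $\bar u=v/(1+A^2)$ and $e$ is a centered Gaussian vector independent of $v$. The output of the method run on $\langle v,\cdot\rangle$ satisfies $\langle e,\hat x\rangle\ge0$ with probability at least $1/2$. In that event, its excess risk is at least $\|u\|-\|\bar u\|$.

The chi-square Chernoff bound gives $\Pr(\|u\|<1/40)\le0.05$. By Markov's inequality, each of the events $\|\bar u\|>1/80$, $\|w\|>10A$, and $\|u\|>10$ has probability at most $0.01$. With probability at least $0.42$, we therefore have $\|u\|\le10$ and excess risk at least $1/80$ in the actual run. Averaging again fixes $u$. ∎

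### B.2. Hinge Losses

Put
$$\bar m=\lceil\log_2d\rceil,\qquad\lambda=\frac1{10\sqrt{\bar m}},\qquad\gamma=\frac{\lambda}{20\bar m}.$$
For an integer $2\le m\le\bar m$, let $r_j=2^{j-m}$ and $\rho_j=\sqrt{1-r_j^2}$ for $j\in[m]$. Draw independent vectors $u_j,w_j\sim\mathcal N(0,I_d/d)$ and set
$$v_j=\rho_ju_j+r_jw_j,\qquad e_j=r_ju_j-\rho_jw_j .$$
The map $(u,w)\mapsto(v,e)$ is an orthogonal involution. Hence $(v,e)$ has the same law as $(u,w)$, and $u_j=\rho_jv_j+r_je_j$. Note that $v_m=w_m$ and $e_m=u_m$.

Let $\mathcal E$ be the event that all singular values of the matrix with columns $u_1,\dots,u_m,w_1,\dots,w_m$ lie in $[0.95,1.05]$. This event is invariant under the involution. The singular values lie within $(\sqrt{2m}+t)/\sqrt d$ of one with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek 2001). Thus $\Pr(\mathcal E)\ge0.99$ for large $d$.

Set $\lambda_j=1$ for $j<m$ and $\lambda_m=\lambda$. For $p=(p_1,\dots,p_m)$, define
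$$H_p(x)=\sum_{j=1}^{m-1}\big[\langle\lambda_{j+1}p_{j+1}-p_j,x\rangle-\gamma\big]_+,\qquad F_p(x)=2+\langle p_1,x\rangle+H_p(x).$$
If all $\|p_j\|\le1.05$ and $0<S\le B/(5m)$, then $SF_p$ is a hinge objective. Dropping the positive parts and telescoping gives
$$F_p(x)\ge2+\lambda\langle p_m,x\rangle-0.05\lambda.\tag{10}$$
On $\mathcal E$, the equations $\langle\lambda_ju_j,x\rangle=-0.9\lambda$, $j\in[m]$, have a solution of norm at most $0.9\sqrt{1.01}/0.95<1$. The same is true with $v$ in place of $u$. Therefore
$$\min_{\mathbb B}F_u\le2-0.9\lambda\qquad\text{and}\qquad\min_{\mathbb B}F_v\le2-0.9\lambda.\tag{11}$$

For $x\in\mathbb B$, write $a=a(x)=\max_j|\langle w_j,x\rangle|$ and $b=b(x)=\max_j|\langle e_j,x\rangle|$. For fixed $u$ and $x$,
$$\Pr\big(a^2>2(y+\log\bar m)/d\big)\le e^{-y}.\tag{12}$$
The identities $r_ju_j=e_j+\rho_jw_j$, $r_jv_j=w_j+\rho_je_j$, and $(1+\rho_j)(u_j-v_j)=r_j(e_j-w_j)$ give
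$$r_j|\langle u_j,x\rangle|\le a+b,\qquad r_j|\langle v_j,x\rangle|\le a+b,\qquad|\langle u_j-v_j,x\rangle|\le r_j(a+b).\tag{13}$$

**Lemma 1.** *Fix $x\in\mathbb B$ and $t\ge0$. Suppose that $r_j|\langle p_j,x\rangle|\le a+b$ and $|\langle p_j-u_j,x\rangle|\le r_jt$ for all $j$. Then*
$$|H_p(x)-H_u(x)|\le12\,t\,(a+b)/\gamma .$$
*If also $a+b\le\gamma r_1/2$, then $H_p(x)=H_u(x)=0$.*

**Proof.** Suppose the $j$th term of either sum is positive. The hypothesis and (13) give $\gamma<2(a+b)/r_j$, so $r_j<2(a+b)/\gamma$. This proves the second assertion. Since the $r_j$ double, those with a positive term sum to at most $4(a+b)/\gamma$. The $j$th terms of the two sums differ by at most $(r_j+r_{j+1})t=3r_jt$. ∎

**Proof of Theorem 4(i).** Take $m=\bar m$, so that $r_1\le2/d$. By (13) and Lemma 1 with $p=v$ and $t=a+b$,
$$|F_u(x)-F_v(x)|\le r_1(a+b)+12(a+b)^2/\gamma .$$
Let the objective be $F_u$. Outside $\mathcal E$, put $\hat F=F_u$. On $\mathcal E$, put
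$$\hat F(x)=\frac{b^2F_u(x)+a^2F_v(x)}{a^2+b^2}.$$
Where $a=b=0$, the two objectives agree and $\hat F$ takes their common value. The reference is continuous. Since $a,b\le1.05$ on $\mathcal E$, its error is at most $5/d+24a^2/\gamma$. By (12), for fixed $u$ and $x$, with probability at least $1-e^{-y}$,
$$|\hat F(x)-F_u(x)|\le\frac{C\log\bar m}{\gamma}\cdot\frac{\min\{y,d\}}d.\tag{14}$$

On $\mathcal E$, we have $\|u_m+v_m\|\le1.05\sqrt2<1.5$. Every $x\in\mathbb B$ thus satisfies $\max\{\langle u_m,x\rangle,\langle v_m,x\rangle\}\ge-0.75$. By (10) and (11), it has excess risk at least $\lambda/10$ for $F_u$ or for $F_v$.

The involution preserves the joint law and $\mathcal E$. It exchanges $a$ with $b$ and $F_u$ with $F_v$, so it leaves $\hat F$ unchanged on $\mathcal E$. Even a method that sees all of $\hat F$ therefore has the same failure probability on $\mathcal E$ for both objectives. With probability at least $0.49$, the event $\mathcal E$ occurs and the excess risk for $F_u$ is at least $\lambda/10$. By averaging, fix $u$ for which this remains true. Necessarily $\|u_j\|\le1.05$ for all $j$.

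Multiply the objective and the reference by
$$S=\min\Big\{\frac B{5\bar m},\ \frac{c\gamma\Psi}{\log\bar m}\Big\}.\tag{15}$$
The result is a hinge objective, and (14) implies (B). The excess risk is at least $S\lambda/10\ge c\min\{B,\Psi\}/\log^3d$. ∎

**Proof of Theorem 4(ii).** Put $s=\sqrt{2\log(100\bar m(M+1))/d}$. The restriction on $M$ ensures $16s\le\gamma$. Choose $m$ so that $8s/\gamma\le r_1<16s/\gamma$. Then $2\le m\le\bar m$ and $\rho_1\ge1/2$. With $p_j=\rho_jv_j$, define
$$F^\circ(x)=2+\langle v_1,x\rangle/\rho_1+H_p(x),\qquad\chi(x)=\min\{1,[2-b(x)/s]_+\}.$$
Let $\hat F=F_u+\chi\,(F^\circ-F_u)$ on $\mathcal E$, and let $\hat F=F_u$ otherwise.

We first bound the error where $\chi>0$, that is, where $b<2s$. The linear terms differ by $r_1|\langle w_1,x\rangle|/\rho_1\le32sa/\gamma$. Since $u_j-p_j=r_je_j$, Lemma 1 applies with $t=b$. If $a\le b$, then $a+b<4s\le\gamma r_1/2$, and both hinge sums vanish. If $a>b$, they differ by at most $48sa/\gamma$. Hence $|\hat F(x)-F_u(x)|\le80sa/\gamma$ everywhere. By (12), for fixed $u$ and $x$, with probability at least $1-e^{-y}$,
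$$|\hat F(x)-F_u(x)|\le\frac{C\log\bar m}\gamma\cdot\frac{\sqrt{y\log M}}d.\tag{16}$$

Run the method on $F^\circ$, which depends only on $v$. Its tests and output are independent of $e$. With probability at least $1-\bar m(M+1)e^{-ds^2/2}=0.99$, all of them satisfy $b\le s$. On this event and $\mathcal E$, the run on $\hat F$ is identical.

Since $e_m=u_m$, the output then satisfies $|\langle u_m,\hat x\rangle|\le s\le0.05$. By (10) and (11), its excess risk is at least $0.8\lambda$. Fix $u$ by averaging and rescale by (15). Inequality (16) gives (B), and the claimed bound follows. ∎

## Appendix C. Proofs of Sections 2 and 5

**Proof of Theorem 1.** Since $\varepsilon(y)/\sqrt y$ is nonincreasing, the quantity in Theorem 3 is $\Gamma=d\,\varepsilon_N(k)/k$. Moreover, $\Gamma\sqrt{d/k}\le d^{3/2}\varepsilon_N(1)\le B$. Theorem 3 gives the lower bound.

For the upper bound, put $k'=\min\{4d,(\log M)/C_0\}$ and $\Delta=\varepsilon_N(C_0k')$. Since $\log(20d)+d\le4d$, the hypotheses give
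$$k'\ge\log(20dB/\varepsilon_N(1))\ge\log(20dB/\Delta).$$
Also $k/C_0\le k'\le4k$, and thus $\Delta\le2\sqrt{C_0}\,\varepsilon_N(k)$. If $\Delta>B$, every decision has excess risk at most $2\Delta$. Otherwise, Theorem 2 with parameter $k'$ uses at most $M$ tests and gives excess risk at most $(2d/k'+11)\Delta$ with probability at least $0.9$. Both bounds are at most $C(d/k)\varepsilon_N(k)$. ∎

**Proof of Corollary 2.** Apply Theorem 2 with $\Delta=\varepsilon_N(C_0k)$, using the trivial bound if $\Delta>B$. Taking $k$ of order $\log d$ gives $\tilde O(\sigma d/\sqrt N)$ with a polynomial budget. Taking $k$ of order $d$ gives $O(\sigma d^\alpha/\sqrt N)$.

For unlimited tests, Theorem 4(i) gives the lower bound, because $\inf_{1\le y\le d}dy^{\alpha-1}=d^{\min\{\alpha,1\}}$. For a polynomial budget, Theorem 3 applies with $\sigma d/(k\sqrt N)\le\Gamma\le\sigma d/\sqrt N$ and $k=O(\log d)$. ∎

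**Proof of Corollary 3.** For $1\le y\le cN$, a median of $\lceil8y\rceil$ block means has error at most $C\sigma\sqrt{y/N}$ with probability at least $1-e^{-y}$ (Lugosi and Mendelson 2019). Use it as the reference in Theorem 2 with $y=C_0k$. Taking $k$ of order $\log d$ or of order $d$ gives the two upper bounds.

For the lower bound, fix a method. Running it on $N$ identical copies of a reference defines an $M$-test method. Apply Theorem 3 to that method with the constant profile $\varepsilon_N\equiv\Delta=\sigma/(10\sqrt N)$. By averaging, there is a fixed pair $(F,\hat F)$ with $|\hat F-F|\le\Delta$ everywhere on which the excess risk is at least $cd\Delta/\log M$ with probability at least $0.4$.

Put $p=1/(100N)$. Independently for each $i$, let $f_i=\hat F$ with probability $1-p$, and let $f_i=\hat F+(F-\hat F)/p$ otherwise. Then $\mathbb Ef_i=F$ and $\operatorname{Var}f_i(x)\le\Delta^2/p=\sigma^2$. All $N$ samples equal $\hat F$ with probability at least $0.99$. The method therefore incurs the stated excess risk with probability at least $0.396>1/3$. ∎
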